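# A splitting theorem for symmetric duality in nondifferentiable multiobjective programming over cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Each program of a multiobjective symmetric dual pair has its own weight vector as a variable, yet weak duality is customarily proved only for equal weights. We ask which kernels $f(x,y)$ give duality without this restriction, for all choices of the additional convex terms. The kernel is assumed to be either cone convex-concave, with no differentiability, or of class $C^2$, with no convexity. We prove that its set of weighted gradients must split almost everywhere as $\nabla c(x,y)+A_1(x)\times A_2(y)$. This applies to every type of pair in which both programs attain all stationary values. For the Pareto order with at most three objectives, and for Lorentz cones, trade-offs between the objectives can therefore occur in only one of the two variables. For convex-concave kernels we obtain necessary and sufficient normal forms in three cases: weight sets that cannot be mapped affinely onto a square, kernels of full rank almost everywhere, and analytic kernels over polyhedral cones.

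**MSC:** 90C29; 90C46; 49N15

**Keywords:** symmetric duality; multiobjective programming; ordering cone; support function; splitting theorem

## 1 Introduction

Multiobjective symmetric dual pairs are built from the vector saddle problem

$$\text{(P)}\qquad K\text{-minimize in }x\text{ and }K\text{-maximize in }y:\quad L(x,y)=f(x,y)+(\varphi(x)-\psi(y))e .$$

Here $K\subset R^k$ is a closed convex pointed cone, $e\in\operatorname{int}K$, and $f$ is the *kernel*. The convex functions $\varphi,\psi$, which we call the *data*, carry the constraints and the support function terms.

Dantzig *et al.* [1] gave the scalar nonlinear pair, and Bazaraa and Goode [2] extended it to cone constraints. Weir and Mond [3] treated several objectives, and Suneja *et al.* [4] treated general ordering cones. Higher-order pairs were studied by Chen [5] and by Suneja and Louhan [6]. Debnath *et al.* [7] considered a Wolfe type higher-order pair in which the support functions of arbitrary compact convex sets are added along $e$.

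The purpose of these pairs is to make an efficient value of one program an efficient value of the other. Each program contains a weight vector as a variable. However, the usual weak duality theorem, such as [7, Theorem 3.1], compares only points with the *same* weight, so it gives efficiency only when the weight is frozen. Ordinary vector duality has no such restriction [8], and neither has the linear matrix duality of Gale *et al.* [9]. On the other hand, Corley [10] and Hamel and Löhne [11] showed by examples that interchangeability and the minimax equality can fail in games with vector payoffs. We know of no earlier description of the kernels and cones for which unrestricted symmetric duality holds.

This paper gives such a description for duality required for all data. Section 3 reduces weak duality to one inequality. It also shows that, for strictly convex-concave kernels, strong and converse duality are equivalent to the same inequality. The main results are in Section 4 and concern kernels that are convex-concave or $C^2$.

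- **Splitting (Theorem 4.1).** If no stationary value of (P) ever strictly dominates another, then the weighted gradients of $f$ split as a product, up to the gradient of one scalar function. The hypothesis refers to no particular dual pair.
- **Classification (Theorem 4.2).** We obtain normal forms for rigid cones (Definition 2.4), for kernels of full rank almost everywhere, and for analytic kernels over polyhedral cones. For convex-concave kernels these forms are also sufficient.

For $R^2_+$, $R^3_+$ and Lorentz cones, the kernel must be $a(x)+c(x,y)e$ or $b(y)+c(x,y)e$, as in ordinary Lagrangian vector duality. For $R^k_+$ with $e=(1,\dots,1)$ and analytic $f$, the objectives must form an array $a_i(x)+b_j(y)+c(x,y)$, apart from constants and redundant objectives. Thus, for the Pareto order, two-sided duality first appears at $k=4$. Theorem 4.4 adds a local obstruction for a single choice of data.

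## 2 Definitions and preliminaries

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty open convex sets, and let $f:X\times Y\to R^k$. Write $f_\lambda=\lambda^Tf$. The partial Jacobians are $f_x,f_y$, and $Df=(f_x,f_y)$. The support function of a set $D$ is $S(\cdot|D)$, and $\pi$ is the orthogonal projection of $R^k$ onto $e^\perp$. With $K^+$ the positive dual cone, put

$$B=\{\lambda\in K^+:\lambda^Te=1\},\qquad \Lambda=B\cap\operatorname{int}K^+,\qquad \sigma(z)=\max_{\lambda\in B}\lambda^Tz .$$

The set $B$ is compact and convex, with relative interior $\Lambda$. The function $\sigma$ is the scalarizing functional of [12]. It is sublinear and $K$-nondecreasing, and

$$\sigma(z+te)=\sigma(z)+t,\qquad \sigma(z)\le0\iff z\in-K,\qquad \sigma(z)<0\iff z\in-\operatorname{int}K .$$

The function $\lambda\mapsto\lambda^Tz$ is constant on $B$ exactly when $z\in Re$. Hence $\|z\|=\sigma(z)+\sigma(-z)$ is a norm on $e^\perp$.

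**Definition 2.1** A feasible point of a $K$-minimization problem, with value $\bar z$, is *efficient* if no feasible value lies in $\bar z-(K\setminus\{0\})$. It is *properly efficient* if, in addition, there is a compact convex $B'\subset\Lambda$ such that $S(z-\bar z|B')\ge0$ for the values $z$ of all nearby feasible points. Signs are reversed for maximization.

The second condition is a local form of Henig's proper efficiency [13].

**Definition 2.2** The kernel $f$ is *convex-concave* if $f_\lambda$ is convex in $x$ and concave in $y$ for every $\lambda\in B$. It is *admissible* if it is convex-concave or of class $C^2$.

In the convex-concave case, $\partial_xf_\lambda$ and $\partial_yf_\lambda$ denote the subdifferential in $x$ and the superdifferential in $y$. In the $C^2$ case they consist of the partial gradients. An admissible kernel is locally Lipschitz, and these sets are upper semicontinuous in $(x,y)$ [14, Theorem 35.1 and Corollary 35.7.1]. Since $B$ spans $R^k$, the one-sided partial directional derivatives $f'_x(x,y;\xi)$ and $f'_y(x,y;\eta)$ exist in $R^k$.

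**Definition 2.3** *Data* are closed proper convex functions $\varphi$ on $R^n$ and $\psi$ on $R^m$. The vector $L(x,y)$ is a *stationary value* if, for some $\lambda\in\Lambda$,

$$0\in\partial_xf_\lambda(x,y)+\partial\varphi(x),\qquad 0\in\partial_yf_\lambda(x,y)-\partial\psi(y).$$

The kernel has *property* (V) if, for all data, no two stationary values differ by an element of $\operatorname{int}K$.

For convex-concave kernels, the stationary values are the values of $L$ at the saddle points of the functions $\lambda^TL$.

**Definition 2.4** The kernel is *one-sided* if it has the form $a(x)+c(x,y)e$ or $b(y)+c(x,y)e$ with $c$ scalar. The pair $(K,e)$ is *rigid* if no affine map takes $B$ onto $[-1,1]^2$.

**Lemma 2.1** *For any $e\in\operatorname{int}K$:*

- (I) *$R^k_+$ is rigid if and only if $k\le3$;*
- (II) *the cone of positive semidefinite $d\times d$ matrices is rigid if and only if $d\le3$;*
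- (III) *$K$ is rigid if $B$ is strictly convex, in particular if $K$ is a Lorentz cone.*

*Proof* (I) Here $B$ is a simplex with $k$ vertices, whose images can be prescribed freely.

(II) By a congruence, take $e=I$. Taking diagonals maps $B$ onto a simplex with $d$ vertices, which settles $d\ge4$. Conversely, suppose $\lambda\mapsto(\operatorname{tr}\lambda z_1,\operatorname{tr}\lambda z_2)$ maps $B$ onto the square. Then $-I\preceq z_1,z_2\preceq I$. Each vertex of the square is the image of an extreme point $ww^T$, and $w$ is then a common eigenvector of $z_1,z_2$. The four vectors have distinct pairs of eigenvalues, so they are orthogonal and $d\ge4$.

(III) The preimage of an edge of the square would be a proper face of $B$ containing a segment. $\square$

The next lemma allows us to treat nondifferentiable kernels. It rests on the well-known divergence form of the Hessian determinant.

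**Lemma 2.2** *If $f$ is admissible, its distributional derivatives $\partial^2f/\partial x_i\partial y_j$ belong to $L^2_{\rm loc}$.*

*Proof* It suffices to treat a scalar convex-concave function. Let $F$ be a mollification of it with a nonnegative mollifier, and put $s=x_i$, $t=y_j$. Since $F_{ss}\ge0\ge F_{tt}$,

$$F_{st}^2\le F_{st}^2-F_{ss}F_{tt}=\tfrac12(F_s^2)_{tt}+\tfrac12(F_t^2)_{ss}-(F_sF_t)_{st}.$$

Multiply by a test function $\chi\ge0$ and integrate by parts twice. This bounds $\int\chi F_{st}^2$ in terms of $\chi$ and a local Lipschitz constant, uniformly in the mollification. Weak compactness in $L^2$ completes the proof. $\square$

## 3 Problem formulation

For an admissible kernel and given data, with conjugates $\varphi^*,\psi^*$, the Wolfe type pair is

$$\begin{aligned}\text{(WP)}\quad&K\text{-minimize } P=f(x,y)+[\varphi(x)+\psi^*(q)-y^Tq]e\\&\text{subject to } q\in\partial_yf_\lambda(x,y),\quad\lambda\in\Lambda,\quad x\in\operatorname{dom}\varphi,\quad q\in\operatorname{dom}\psi^*;\\[4pt]\text{(WD)}\quad&K\text{-maximize } Q=f(u,v)-[\psi(v)+\varphi^*(-p)+u^Tp]e\\&\text{subject to } p\in\partial_xf_\mu(u,v),\quad\mu\in\Lambda,\quad v\in\operatorname{dom}\psi,\quad -p\in\operatorname{dom}\varphi^*.\end{aligned}$$

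The points $(x,y)$ and $(u,v)$ range over $X\times Y$. Up to sign, (WD) is (WP) for the kernel $(y,x)\mapsto-f(x,y)$ and the data $(\psi,\varphi)$. By the equality case of Fenchel's inequality, every stationary value is a feasible value of both programs.

**Remark 3.1** Let $C_1,C_2$ be closed convex cones and $D,E$ compact convex sets. Take $\varphi=S(\cdot|D)$ on $C_1$ and $\psi=S(\cdot|E)$ on $C_2$, with value $+\infty$ elsewhere. Then $\varphi^*$ and $\psi^*$ are the indicator functions of $D-C_1^+$ and $E-C_2^+$. This gives the pair (WHP), (WHD) of [7] without its higher-order terms.

We say that $f$ has *property* (W) if $Q-P\notin\operatorname{int}K$ for all data and all feasible points. The weights $\lambda$ and $\mu$ are independent. Clearly (W) implies (V).

For $x,u\in X$ and $y,v\in Y$, put

$$\xi=x-u,\quad\eta=y-v,\quad\Delta=f(x,y)-f(u,v),\quad z_1=f'_x(u,v;\xi),\quad z_2=-f'_y(x,y;-\eta).$$

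If $f$ is convex-concave, inserting $f(x,v)$ in $\Delta$ gives

$$\Delta-z_1-z_2\in K.\tag{1}$$

**Theorem 3.1** (Weak duality) *For an admissible kernel, the following are equivalent:*

- (I) *(W) holds;*
- (II) *$Q-P\notin\operatorname{int}K$ for all linear data and all feasible points;*
- (III) *for all $x,u\in X$ and $y,v\in Y$,*

$$\sigma(\Delta)\ge\sigma(z_1)+\sigma(z_2).\tag{2}$$

*If these hold and $f$ is convex-concave, then $Q-P\notin K\setminus\{0\}$ for all data and all feasible points.*

*Proof* We have

$$\max_{p\in\partial_xf_\mu(u,v)}p^T\xi=\mu^Tz_1,\qquad\max_{q\in\partial_yf_\lambda(x,y)}q^T\eta=\lambda^Tz_2.\tag{3}$$

For feasible points, combine (3) with $\varphi(x)+\varphi^*(-p)\ge-p^Tx$ and $\psi(v)+\psi^*(q)\ge q^Tv$. This gives

$$P-Q=\Delta-(\mu^Tz_1+\lambda^Tz_2)e+\gamma e,\qquad\gamma\ge0.\tag{4}$$

Thus (2) implies $\sigma(P-Q)\ge0$. So (III) implies (I), which implies (II).

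Assume (II). Given the four points and $\lambda,\mu\in\Lambda$, choose maximizers $p,q$ in (3), and take $\varphi=-p^T(\cdot)$ and $\psi=q^T(\cdot)$. Both points are feasible and $\gamma=0$. Hence $\sigma(\Delta)\ge\mu^Tz_1+\lambda^Tz_2$. Taking suprema over $\lambda$ and $\mu$ gives (2).

Finally, let $f$ be convex-concave, let (2) hold, and suppose $Q-P\in K$. By (2) and (4), $\mu^Tz_1=\sigma(z_1)$ and $\lambda^Tz_2=\sigma(z_2)$. The weights are relatively interior in $B$, so $z_1,z_2\in Re$. Then $P-Q=\Delta-z_1-z_2+\gamma e\in K$ by (1). Since $K$ is pointed, $P=Q$. $\square$

**Remark 3.2** Higher-order terms that vanish with their gradients at the origin of the higher-order variables only enlarge the two sets of feasible values. They cannot restore weak duality. Also, the proof that (II) implies (III) works with fixed cones $C_1,C_2$ and $D=\{-p\}$, $E=\{q\}$, provided $x\in C_1$ and $v\in C_2$. Thus, with such higher-order terms, unrestricted weak duality for the pair of [7] and all singletons $D,E$ implies (W) on $\operatorname{int}C_1\times\operatorname{int}C_2$.

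**Example 3.1** The restriction to a frozen weight cannot be dropped from [7, Theorem 3.2]. (The starting point of that theorem is a solution of (WHP), as its proof shows.) In the notation of [7], take $K=R^2_+$, $e=(1,1)$, $C_1=R$, $C_2=R^2$, $D=[-1,1]$, $E=\{(0,1)\}$ and

$$f_{1,2}=\pm(x+y_1)+y_2+\tfrac12(x^2-|y|^2),\qquad h_i=-\tfrac12|p_i|^2,\qquad g_i=\tfrac12r_i^2.$$

Let $F_{x,u}(a)=(x-u)a$ and $G_{v,y}(b)=(v-y)^Tb$. The convexity hypotheses of [7, Theorem 3.1] reduce to $(x-u-r_i)^2\ge0$ and $|v-y-p_i|^2\ge0$.

For every weight $\lambda$, the point $u=0$, $v=0$, $w=\lambda_2-\lambda_1$, $r=0$ is dual feasible with value $0$. By weak duality for equal weights, the primal point $x=0$, $y=0$, $\lambda=(\frac12,\frac12)$, $p=0$, of value $0$, is therefore efficient. It satisfies hypotheses (I)-(V) of [7, Theorem 3.2]. Nevertheless, the dual feasible point

$$u=\tfrac14,\quad v=(-\tfrac14,0),\quad\mu=(\tfrac14,\tfrac34),\quad w=\tfrac14,\quad r=0$$

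has value $(\frac1{16},\frac1{16})$.

**Theorem 3.2** (Strong duality) *Let $f$ be convex-concave, with $f_\lambda(x,\cdot)$ strictly concave for all $\lambda\in\Lambda$ and $x\in X$. Then (W) holds if and only if, for all data, the value of every properly efficient solution of (WP) is the value of an efficient solution of (WD).*

*Proof* Assume (W). Let $(\bar x,\bar y,\bar\lambda,\bar q)$ be properly efficient, with value $\bar P$ and set $B'$. On $(X\cap\operatorname{dom}\varphi)\times\operatorname{dom}\psi^*$ define the $K$-convex map

$$\Phi(x,q)=f(x,\bar y)+[\varphi(x)+\psi^*(q)-\bar y^Tq]e .$$

Fix $(x,q)$ in this set. For $0\le t\le1$ put $(x_t,q_t)=(1-t)(\bar x,\bar q)+t(x,q)$ and

$$R_t(y)=f(x_t,y)-f(x_t,\bar y)-q_t^T(y-\bar y)e .$$

Let $N\subset\Lambda$ be a closed ball in $\bar\lambda+e^\perp$ about $\bar\lambda$, of small radius $\delta$. Let $U\subset Y$ be a closed ball about $\bar y$. Choose a saddle point $(\lambda_t,y_t)$ of $\lambda^TR_t(y)$ on $N\times U$, minimizing in $\lambda$ and maximizing in $y$. Since $R_t(\bar y)=0$, the saddle value is nonnegative. That is,

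$$\delta|\pi R_t(y_t)|\le\bar\lambda^TR_t(y_t).\tag{5}$$

Strict concavity gives $\bar\lambda^TR_0(y)<0$ for $y\ne\bar y$. So (5) forces $y_t\to\bar y$ as $t\downarrow0$. For small $t$, the point $y_t$ is interior to $U$. Hence $(x_t,y_t,\lambda_t,q_t)$ is feasible, with value $\Phi(x_t,q_t)+R_t(y_t)$.

For $0<t\le s\le1$, the inequality $\bar\lambda^TR_0\le0$ and convexity in $x$ give

$$\frac{\bar\lambda^TR_t(y_t)}t\le\frac{f_{\bar\lambda}(x_s,y_t)-f_{\bar\lambda}(\bar x,y_t)}s-\frac{f_{\bar\lambda}(x_t,\bar y)-f_{\bar\lambda}(\bar x,\bar y)}t-(q-\bar q)^T(y_t-\bar y).$$

Let $t\downarrow0$ and then $s\downarrow0$. The right side tends to $0$, so (5) yields $R_t(y_t)=o(t)$. Proper efficiency and convexity now give

$$0\le t\,S(\Phi(x,q)-\bar P\,|B')+o(t).$$

Thus $S(\Phi(x,q)-\bar P|B')\ge0$ for all $(x,q)$. By the minimax theorem [15], there is $\bar\mu\in B'$ such that $(\bar x,\bar q)$ minimizes $\bar\mu^T\Phi$. Hence $\bar q\in\partial\psi(\bar y)$, and some $\bar p\in\partial_xf_{\bar\mu}(\bar x,\bar y)$ satisfies $-\bar p\in\partial\varphi(\bar x)$. The point $(\bar x,\bar y,\bar\mu,\bar p)$ is dual feasible with value $L(\bar x,\bar y)=\bar P$. It is efficient by Theorem 3.1.

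Conversely, suppose (W) fails. Choose points and weights with $\sigma(\Delta)<\mu^Tz_1+\lambda^Tz_2$, and maximizers $p,q$ in (3). Take $\psi=q^T(\cdot)$ and $\varphi=\rho|\cdot-x|$. Here $\rho\ge|p|$ is chosen to be a Lipschitz constant near $x$ for all the functions $f_\nu(\cdot,y)$, $\nu\in B$. Both points are feasible and $\gamma=0$ in (4), so $Q-P\in\operatorname{int}K$.

Every primal feasible point has the form $(x',y',\lambda',q)$, and its value $P'$ satisfies

$$\lambda'^TP'\ge f_{\lambda'}(x',y)-q^Ty+\rho|x'-x|\ge f_{\lambda'}(x,y)-q^Ty=\lambda'^TP .$$

So $(x,y,\lambda,q)$ is properly efficient, with $B'$ a small ball about $\lambda$. Its value is strictly dominated by the dual value $Q$. $\square$

**Theorem 3.3** (Converse duality) *Let $f$ be convex-concave, with $f_\lambda(\cdot,y)$ strictly convex for all $\lambda\in\Lambda$ and $y\in Y$. Then (W) holds if and only if, for all data, the value of every properly efficient solution of (WD) is the value of an efficient solution of (WP).*

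*Proof* Apply Theorem 3.2 to $(y,x)\mapsto-f(x,y)$. $\square$

## 4 Classification of the kernels

The necessary conditions in Theorems 4.1 and 4.2 use only (V). Suppose that some construction assigns to all data a pair of programs, both of which attain every stationary value. If that pair satisfies unrestricted weak duality, then (V) holds. These conditions therefore apply to every such construction, whether of Wolfe, Mond-Weir, mixed or higher-order type.

**Lemma 4.1** *Let $f$ be admissible with property (V). At every point where $f$ is differentiable,*

$$\sigma(f_x\xi+f_y\eta)=\sigma(f_x\xi)+\sigma(f_y\eta)\qquad\text{for all }\xi\in R^n,\ \eta\in R^m.\tag{6}$$

*It is enough to assume (V) for translates of support functions of segments.*

*Proof* Suppose (6) fails at $(u,v)$, and put $z_1=f_x\xi$, $z_2=f_y\eta$. Since $\sigma$ is sublinear, there are $\mu,\lambda\in\Lambda$ with

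$$\mu^Tz_1+\lambda^Tz_2>\sigma(z_1+z_2).\tag{7}$$

The right side is at least $\lambda^T(z_1+z_2)$ and at least $\mu^T(z_1+z_2)$. Hence $\mu^Tz_1>\lambda^Tz_1$ and $\lambda^Tz_2>\mu^Tz_2$.

For small $t>0$ let $(x,y)=(u+t\xi,v+t\eta)$. Put $(p_0,q_0)=\nabla f_\mu(u,v)$, and choose $p_1\in\partial_xf_\lambda(x,y)$ and $q_1\in\partial_yf_\lambda(x,y)$. By upper semicontinuity, $(p_1,q_1)\to\nabla f_\lambda(u,v)$ as $t\downarrow0$. Thus $p_0^T\xi>p_1^T\xi$ and $q_1^T\eta>q_0^T\eta$ for small $t$. Take

$$\varphi=S(\cdot-x\,|\,[-p_0,-p_1]),\qquad\psi=S(\cdot-v\,|\,[q_0,q_1]).$$

Then $-p_0\in\partial\varphi(u)$, $-p_1\in\partial\varphi(x)$, $q_0\in\partial\psi(v)$ and $q_1\in\partial\psi(y)$. So $L(u,v)$ and $L(x,y)$ are stationary values. Moreover, $\varphi(x)=\psi(v)=0$, $\varphi(u)=t\mu^Tz_1$ and $\psi(y)=t\lambda^Tz_2+o(t)$. By (7),

$$\sigma\big(L(x,y)-L(u,v)\big)=t\big[\sigma(z_1+z_2)-\mu^Tz_1-\lambda^Tz_2\big]+o(t)<0 .$$

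This contradicts (V). $\square$

At a point of differentiability, put

$$M(x,y)=\{\nabla f_\lambda(x,y):\lambda\in B\}\subset R^n\times R^m .$$

The support function of $M(x,y)$ is the left side of (6). So (6) says that $M(x,y)$ is a Cartesian product. We next show that this pointwise condition forces a global structure. The conclusion is analogous to de Rham's decomposition theorem; see [16] for a metric version of that theorem.

**Theorem 4.1** (Splitting) *Let $f$ be admissible with property (V). More generally, let $f$ be locally Lipschitz, have its mixed derivatives $\partial^2f/\partial x_i\partial y_j$ in $L^1_{\rm loc}$, and satisfy (6) almost everywhere. Then there are a locally Lipschitz scalar function $c$ and compact convex sets $A_1(x)\subset R^n$, $A_2(y)\subset R^m$ such that*

$$M(x,y)=\nabla c(x,y)+A_1(x)\times A_2(y)\tag{8}$$

*almost everywhere. If $f$ is $C^1$, then $c$ is $C^1$ and (8) holds everywhere.*

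*Proof* By Lemmas 2.2 and 4.1 and Rademacher's theorem, the first hypothesis implies the second. Write $\partial_\xi$ and $\partial_\eta$ for derivatives along $(\xi,0)$ and $(0,\eta)$. Define the locally bounded functions

$$\alpha_\xi=\sigma(\partial_\xi f),\qquad\beta_\eta=\sigma(\partial_\eta f).$$

*Step 1.* We claim that, as distributions,

$$\partial_\eta\alpha_\xi=\partial_\xi\beta_\eta.\tag{9}$$

Let $w=\partial_\eta\partial_\xi f\in L^1_{\rm loc}$. The function $\partial_\xi f$ has a representative that is locally absolutely continuous, with derivative $w$, on almost every line parallel to $(0,\eta)$. Since $\sigma$ is Lipschitz, $\alpha_\xi$ is locally absolutely continuous on the same lines. Its derivative along them is bounded by a multiple of $|w|$, and so is its distributional derivative.

Take a point where both derivatives along the line exist, and any $\lambda\in B$ attaining $\sigma(\partial_\xi f)$ there. The nonnegative function $\alpha_\xi-\lambda^T\partial_\xi f$ vanishes at that point. Therefore $\partial_\eta\alpha_\xi=\lambda^Tw$ there. In the same way, at almost every point, $\partial_\xi\beta_\eta=\lambda^Tw$ for every $\lambda$ attaining $\sigma(\partial_\eta f)$.

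By (6), a weight that attains $\sigma(\partial_\xi f+\partial_\eta f)$ attains both maxima. This proves (9).

*Step 2.* Fix nonnegative test functions $\chi_1$ on $X$ and $\chi_2$ on $Y$, each of integral one. Put

$$\bar\alpha_\xi(x)=\int\alpha_\xi(x,y)\chi_2(y)\,dy,\qquad\bar\beta_\eta(y)=\int\beta_\eta(x,y)\chi_1(x)\,dx .$$

For almost every $x$ and $y$, these are finite sublinear functions of $\xi$ and $\eta$. They are thus the support functions of compact convex sets $A_1(x)$ and $A_2(y)$. Let $\tilde\alpha_\xi=\alpha_\xi-\bar\alpha_\xi$ and $\tilde\beta_\eta=\beta_\eta-\bar\beta_\eta$. These functions also satisfy (9). Write $\tilde\alpha_i,\tilde\beta_j$ when $\xi,\eta$ are coordinate vectors.

A distribution on $X\times Y$ is zero if its $y$-derivatives and its $\chi_2$-average vanish. By (9), this applies to

$$\tilde\alpha_\xi-\sum_i\xi_i\tilde\alpha_i\qquad\text{and}\qquad\partial_{x_l}\tilde\alpha_i-\partial_{x_i}\tilde\alpha_l .$$

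Indeed, their $\eta$-derivatives are $\partial_\xi\tilde\beta_\eta-\sum_i\xi_i\partial_{x_i}\tilde\beta_\eta$ and $(\partial_{x_l}\partial_{x_i}-\partial_{x_i}\partial_{x_l})\tilde\beta_\eta$, and both are zero. The corresponding identities for $\tilde\beta$ follow by symmetry.

Together with (9), this shows that the locally bounded field $(\tilde\alpha_1,\dots,\tilde\alpha_n,\tilde\beta_1,\dots,\tilde\beta_m)$ is curl free on the convex set $X\times Y$. It is therefore $\nabla c$ for a locally Lipschitz function $c$. At almost every point,

$$\sigma(f_x\xi+f_y\eta)=\nabla c^T(\xi,\eta)+\bar\alpha_\xi(x)+\bar\beta_\eta(y)$$

for all rational $(\xi,\eta)$, and hence for all $(\xi,\eta)$. This is (8). If $f$ is $C^1$, all the functions involved are continuous, so the identity holds everywhere. $\square$

The hypothesis on mixed derivatives is needed. For $K=R^2_+$, the Lipschitz map $(\max\{x,y\},0)$ satisfies (6) almost everywhere, but it does not satisfy (8).

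We call $(x,y)$ *typical* if (8) holds at $(x,y)$, at $(x,y')$ for almost all $y'$, and at $(x',y)$ for almost all $x'$. By Fubini's theorem, almost every point is typical.

**Definition 4.1** A *product decomposition* is a direct sum $e^\perp=V_1\oplus V_2$ such that $\sigma(z_1+z_2)=\sigma(z_1)+\sigma(z_2)$ for all $z_i\in V_i$. Equivalently, restricting the weights to $V_1$ and $V_2$ identifies $B$ with a Cartesian product. A *split kernel* is one of the form

$$f(x,y)=a(x)+b(y)+c(x,y)e,\qquad a(x)\in V_1,\quad b(y)\in V_2,$$

for some product decomposition. One-sided kernels correspond to $V_1=\{0\}$ or $V_2=\{0\}$.

**Definition 4.2** Let $K$ be polyhedral, let $\nu_1,\dots,\nu_N$ be the vertices of $B$, and put $F_l=\nu_l^Tf$. For $K=R^k_+$, this means $F_l=f_l/e_l$. A differentiable $f$ is a *grid kernel* if there are differentiable scalar functions $a_1(x),\dots,a_r(x)$, $b_1(y),\dots,b_s(y)$ and $c(x,y)$ such that:

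- (i) each $a_i+b_j+c$ is one of the $F_l$, up to an additive constant;
- (ii) at every point, each $\nabla F_l$ lies in the convex hull of the $rs$ vectors $\nabla(a_i+b_j+c)$.

**Theorem 4.2** (Classification) *Let $f$ be admissible with property (V).*

- (I) *If $(K,e)$ is rigid, then $f$ is one-sided.*
- (II) *If $\pi Df$ has rank $k-1$ almost everywhere, then $f$ is a split kernel.*
- (III) *If $K$ is polyhedral and $f$ is real analytic, then $f$ is a grid kernel.*

*Conversely, every convex-concave kernel of one of these three forms has property (W). Thus, for convex-concave kernels, (W), (V) and the normal form are equivalent in each of the three cases.*

*If $(K,e)$ is not rigid, there is a strictly convex-concave quadratic kernel that has property (W) and is not one-sided.*

*Proof* (I) If $\pi f_x=0$ almost everywhere, then $\pi f$ depends only on $y$, and $f$ is one-sided. Otherwise there is a typical point $(x,y)$ at which $A_1(x)$ is not a singleton.

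Suppose that (8) holds at $(x,y')$ and that $A_2(y')$ is not a singleton either. Choose a nonconstant linear functional on each factor. Composing these with $\lambda\mapsto\nabla f_\lambda(x,y')$ maps $B$ onto a nondegenerate rectangle, contrary to rigidity. So $A_2(y')$ is a singleton for almost all $y'$. Hence $\pi f_y=0$ almost everywhere, and $f$ is one-sided. Note that this argument uses only the local Lipschitz property and (8).

(II) We use a standard fact about $\ell^1$-sums, which goes back to the theory of $L$-projections [17]. In a product decomposition, $\|z_1+z_2\|=\|z_1\|+\|z_2\|$. A unit vector with both components nonzero is therefore a proper convex combination of $z_1/\|z_1\|$ and $z_2/\|z_2\|$. So every extreme point of the unit ball lies in $V_1\cup V_2$.

Fix a basis $w_1,\dots,w_{k-1}$ of $e^\perp$ consisting of such extreme points. Every product decomposition is then obtained by partitioning this one basis. Write $\pi f=\sum_jd_jw_j$.

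At almost every point, the ranges of $\pi f_x$ and $\pi f_y$ span $e^\perp$, and $\sigma$ is additive on them by (6). A common vector $z$ satisfies $0=\sigma(z-z)=\|z\|$. So the two ranges form a product decomposition. Consequently, for each $j$ and at almost every point, $\nabla_xd_j=0$ or $\nabla_yd_j=0$.

The map $(d_j,0)$ therefore satisfies the general hypothesis of Theorem 4.1 for the rigid pair $(R^2_+,(1,1))$. By the argument in (I), $d_j$ depends on only one of $x,y$ throughout $X\times Y$. Let $V_1$ be spanned by those $w_j$ for which $d_j$ is independent of $y$, and let $V_2$ be spanned by the others. Then $\pi f=a(x)+b(y)$, with values in $V_1$ and $V_2$ respectively. By the rank hypothesis, these subspaces are the ranges of $\pi f_x$ and $\pi f_y$ almost everywhere. Hence they form a product decomposition.

(III) We repeatedly use the fact that, if finitely many closed sets cover a nonempty open set, one of them contains a nonempty open subset of it.

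*Step 1.* Fix $(x,\xi)$ and put $\gamma_l(y)=\xi^T\nabla_xF_l(x,y)$. By (8), $\max_l\gamma_l-\min_l\gamma_l$ is a constant $\omega$, namely the width of $A_1(x)$ in direction $\xi$. For some pair $i,l$, the equation $\gamma_i-\gamma_l=\omega$ holds on an open set. By analyticity it holds on all of $Y$. This forces $\gamma_i$ to be the maximum throughout $Y$. Thus the relatively closed sets

$$Z_i=\{(x,\xi):\ \xi^T\nabla_xF_i(x,y)=\sigma(f_x(x,y)\xi)\ \text{ for all }y\in Y\}$$

cover $X\times R^n$. Those with nonempty interior already cover it, since their union is closed and dense.

Let $I$ be the set of their indices, keeping just one index for each distinct function $\nabla_xF_i$. Define $Z'_j\subseteq Y\times R^m$ and an index set $J$ in the same way, with the variables exchanged.

*Step 2.* Let $i\in I$ and $j\in J$. At each point of $\operatorname{int}Z_i\times\operatorname{int}Z'_j$, (6) provides a vertex $\nu_l$ that attains both maxima. That is,

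$$\xi^T\nabla_x(F_l-F_i)(x,y)=0,\qquad\eta^T\nabla_y(F_l-F_j)(x,y)=0 .$$

One index $l$ works on a nonempty open set of $(x,\xi,y,\eta)$. Write $F_{ij}=F_l$ for that index. By analyticity,

$$\nabla_xF_{ij}\equiv\nabla_xF_i,\qquad\nabla_yF_{ij}\equiv\nabla_yF_j.\tag{10}$$

*Step 3.* Fix $i_0\in I$ and $j_0\in J$. Put $c=F_{i_0j_0}$, $a_i=F_{ij_0}-c$ and $b_j=F_{i_0j}-c$. By (10), $a_i$ depends only on $x$, $b_j$ depends only on $y$, and $a_i+b_j+c$ has the same gradient as $F_{ij}$. This proves (i).

By Step 1, (10) and (6), the support function of the vectors $\nabla F_{ij}$ is

$$\max_{i\in I}\xi^T\nabla_xF_i+\max_{j\in J}\eta^T\nabla_yF_j=\sigma(f_x\xi+f_y\eta).$$

Their convex hull is therefore $M(x,y)$. This proves (ii).

*Sufficiency.* Let $f$ be convex-concave, with $z_1,z_2$ as in Section 3. By (1), inequality (2) follows once $\sigma(z_1+z_2)=\sigma(z_1)+\sigma(z_2)$.

For a split kernel this holds because $z_i\in V_i+Re$. For a grid kernel, choose $i$ maximizing $\xi^T\nabla a_i(u)$ and $j$ maximizing $\eta^T\nabla b_j(y)$. By (ii), the vertex corresponding to $a_i+b_j+c$ attains both $\sigma(z_1)$ and $\sigma(z_2)$. In either case Theorem 3.1 gives (W).

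Finally, suppose $(K,e)$ is not rigid. Since $\lambda^Te=1$ on $B$, there are $w_1,w_2\in R^k$ such that $\lambda\mapsto(\lambda^Tw_1,\lambda^Tw_2)$ maps $B$ onto $[-1,1]^2$. Then $\sigma(sw_1+tw_2)=|s|+|t|$. The same argument gives (W) for $x_1w_1+y_1w_2+(|x|^2-|y|^2)e$, which is not one-sided. $\square$

**Corollary 4.1** *Let $f$ be admissible with property (V), and let $k\ge2$.*

- (I) *For $K=R^k_+$, the kernel is one-sided in each of the following cases:*
  - *$k\le3$;*
  - *the vectors $\nabla f_i/e_i$ are affinely independent on a set of positive measure;*
  - *$k$ is prime, and on a set of positive measure these vectors are distinct vertices of their convex hull.*
- (II) *For any $K$, if $f$ is $C^1$ and the vectors $\nabla_yf_i$ are linearly independent at one point, then $f=b(y)+c(x,y)e$. In particular, the vectors $\nabla_xf_i$ are nowhere linearly independent.*
- (III) *For any $K$, if $f$ is $C^1$, $X=Y$ and $f(y,x)=-f(x,y)$, then $f=c(x,y)e$.*

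*Proof* (I) The first case follows from Lemma 2.1 and Theorem 4.2. In the other two, there is a typical point at which $M(x,y)$ has $k$ vertices, and either $M(x,y)$ is a simplex or $k$ is prime. Such a polytope is not a nontrivial product. So one factor, say $A_1(x)$, has $k$ vertices. Since $M(x,y')$ never has more than $k$ vertices, $A_2(y')$ is a singleton for almost all $y'$. Hence $f$ is one-sided.

(II) At the given point $(\bar x,\bar y)$ we have $\dim A_2(\bar y)=k-1$. By (8), $\dim A_1(x)+\dim A_2(\bar y)\le k-1$ for every $x$. So every $A_1(x)$ is a singleton, and $\pi f_x\equiv0$.

(III) On the diagonal, $f_y=-f_x$. Taking $\eta=\xi$ in (6) gives $\pi f_x=\pi f_y=0$ there. Hence $A_1(x)$ and $A_2(x)$ are singletons for every $x$, and $\pi f$ is constant. It vanishes on the diagonal. $\square$

By (II), the linear independence hypotheses of the strong and converse theorems in [7] cannot both be met by an admissible kernel with property (V), even at different points. By (III), the skew-symmetry customarily used for self-duality leaves only scalar problems.

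Outside the three cases of Theorem 4.2 we do not claim a normal form. However, for kernels with bounded second derivatives, splitting is the only obstruction up to a scalar term, whatever the cone.

**Theorem 4.3** *Let $f$ be $C^2$ with bounded second derivatives, and put $f^\rho=f+\frac\rho2(|x|^2-|y|^2)e$. The following are equivalent:*

- (I) *$f$ admits a splitting (8);*
- (II) *$f^\rho$ has property (W) for all large $\rho$;*
- (III) *$f^\rho$ has property (V) for some $\rho$.*

*Proof* Adding a smooth scalar multiple of $e$ changes only $c$ in (8). So (II) implies (III), and (III) implies (I) by Theorem 4.1.

Assume (I), so that (6) holds everywhere by continuity. In the notation of Section 3, put $z'_1=f_x(x,v)\xi$ and $z'_2=f_y(x,v)\eta$. The vectors $z_1-z'_1$, $z_2-z'_2$ and $\Delta-z'_1-z'_2$ are uniformly $O(|\xi|^2+|\eta|^2)$. By (6) at $(x,v)$,

$$\sigma(\Delta)-\sigma(z_1)-\sigma(z_2)\ge-C(|\xi|^2+|\eta|^2)$$

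for a constant $C$. Replacing $f$ by $f^\rho$ adds exactly $\frac\rho2(|\xi|^2+|\eta|^2)$ to the left side. So (2) holds for $\rho\ge2C$. $\square$

**Example 4.1** Analyticity cannot be replaced by smoothness in Theorem 4.2(III). Choose smooth $\theta_1,\theta_2:R\to R$ with bounded second derivatives such that $0\le\theta'_i\le1$, $\max_i\theta'_i\equiv1$, and neither derivative is identically $1$. For $K=R^5_+$ and $e=(1,\dots,1)$, let

$$f=\big(\theta_1(x+y),\ \theta_2(x+y),\ x-y,\ y-x,\ -x-y\big).$$

Then $M(x,y)\equiv[-1,1]^2$, so $f^\rho$ has property (W) for large $\rho$. Each of the five objectives is, at some point, the only one giving a certain vertex of the square. A grid would thus need $rs=5$ with $r,s\ge2$, which is impossible.

The last result shows that the obstruction is already present for fixed data.

**Theorem 4.4** *Let $f$ be $C^2$, fix any data, and let $(\bar x,\bar y)$ be stationary with weight $\bar\lambda$. Suppose that, at this point:*

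- (I) *$T_1=\nabla_{xx}f_{\bar\lambda}$ and $T_2=-\nabla_{yy}f_{\bar\lambda}$ are positive definite;*
- (II) *the ranges of $G=\pi f_x$ and $H=\pi f_y$ span $e^\perp$ and have nonzero intersection.*

*Then, arbitrarily near this point, there are feasible points of (WP) and (WD) with $Q-P\in\operatorname{int}K$.*

*Proof* Let $(\bar p,\bar q)=\nabla f_{\bar\lambda}(\bar x,\bar y)$. For $\lambda,\mu\in\Lambda$ near $\bar\lambda$, the implicit function theorem gives $C^1$ solutions of

$$\nabla_yf_\lambda(\bar x,y(\lambda))=\bar q,\qquad\nabla_xf_\mu(u(\mu),\bar y)=\bar p .$$

These define feasible points with values $P(\lambda)$ and $Q(\mu)$. Both values equal $\bar L=L(\bar x,\bar y)$ at $\bar\lambda$. There $\dot y=T_2^{-1}H^T\dot\lambda$ and $\dot u=-T_1^{-1}G^T\dot\mu$. So the derivative of $\pi(P-Q)$ is

$$(\dot\lambda,\dot\mu)\mapsto HT_2^{-1}H^T\dot\lambda+GT_1^{-1}G^T\dot\mu .$$

The two matrices have the same ranges as $H$ and $G$. By (II), the derivative maps onto $e^\perp$, and its kernel contains a vector with $H^T\dot\lambda\ne0$. Hence there is a curve through $(\bar\lambda,\bar\lambda)$ along which $\pi(P-Q)=0$, and on which $y(\lambda)\ne\bar y$ except at the initial point.

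By (I), $\bar\lambda^TP<\bar\lambda^T\bar L\le\bar\lambda^TQ$ at the other nearby points of this curve. Thus $Q-P$ is a positive multiple of $e$. $\square$

Condition (II) holds whenever the vectors $\nabla_yf_i$ are linearly independent and $\pi f_x\ne0$. This is the situation in Example 3.1.
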